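# Transaction Packaging in Continuous Time: Pulses and a 1+1/e Efficiency Bound for Patient Transactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Qi and Chen (2023) replace the blocks that a miner cannot yet see by a Poisson number of simultaneous rivals, and obtain a mixed equilibrium that is logarithmic in the gas price. In reality those blocks are mined one after another, and a miner knows how long each transaction has waited. We ask what happens when she uses this knowledge. We keep small miners, unit-size transactions, exogenous bids and the rule that the earliest block takes the fee. Each block reaches all miners at once, after a random delay bounded away from zero and infinity.

For every arrival process the game has an equilibrium, and its marginal probabilities are unique given the mempool history. If slots have a positive reserve value and capacity does not bind, constant latency makes the equilibrium pure: transactions are packaged in periodic pulses. In that regime, the logarithmic strategy is the limit for old transactions at all prices exactly when the delay is non-lattice. Finally, if prices are bounded and transactions never expire, the equilibrium earns at least $e/(e+1)$ of the hindsight optimum over $[0,T]$, up to an additive $O(\sqrt T)$, at every latency and load. This constant cannot be improved.

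## 1 Introduction

This paper studies what a clock is worth to the miners of a high-throughput blockchain. Such a system produces $\lambda$ blocks on average while one block crosses the network, so several blocks may carry the same transaction. Only the earliest is paid. In the two-period model of Lu, Qi and Chen (2023), henceforth LQC, a transaction with gas price $v$ is packaged with probability $\ln(v/w)/\lambda$, truncated to $[0,1]$, where $w$ is an endogenous threshold.

That model gives a miner and her unseen predecessors the same strategy. But a transaction that arrived a moment ago cannot be in an unseen block, while an older one can. The first miners to meet it therefore behave differently from their successors, who must take this into account. *If miners know the age of each transaction, does anyone still play the logarithmic strategy, and how much block space do they waste?*

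We answer with three results.

- **Uniqueness.** The continuous-time game can be solved exactly, and the marginal probabilities are determined by the mempool history. For a single batch of orders, constant latency and no reserve value, the LQC strategy is the time average of this solution over the first latency window.
- **Pulses.** Suppose a slot has reserve value $r>0$, latency is constant and capacity does not bind. A transaction with $r<v<re^\lambda$ is packaged with certainty for a fraction $\ln(v/r)/\lambda$ of each latency period, and ignored for the rest. Non-lattice randomness in the delay smooths the pulses into the LQC strategy as the transaction ages.
- **Efficiency.** For transactions with bounded prices that never expire, the long-run price of anarchy is at most $1+1/e$, whatever the latency, block size and arrivals. For $\lambda\le1$ the bound improves to $1+\lambda e^{-\lambda}$. These bounds are attained for every $\lambda\le 1$ at constant latency, and in the limit $\lambda\to\infty$.

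The last result holds under the existing fee rule, although a single transaction can occupy $1+\lambda$ slots on average. Miners create $y$ extra copies only of a transaction worth at least $e^y$ times the base fee. The waste is therefore at most a fraction $ye^{-y}\le 1/e$ of its value.

### 1.1 Literature Review

Our paper belongs first to the literature on transaction selection with concurrent blocks. Lewenberg, Sompolinsky and Zohar (2015) posed selection as a game and solved its single-shot version. The equilibria of Chen, Chen and Fang (2022), LQC, Müller and Reiffers-Masson (2026) and Saraf et al. (2026) are also single-shot. Milionis and Babel (2026) obtain logarithmic inclusion counts in a large Bayesian market, and Perešíni et al. (2023) study a repeated choice between random and greedy selection. Both LQC and Müller and Reiffers-Masson name dynamics as a direction for future work. We know of no earlier exact solution of the game with overlapping latency windows.

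A second strand bounds the price of anarchy. Garimidi, Heimbach and Roughgarden (2025) prove a tight $1-1/e$ welfare guarantee for one round with strategic users and equally shared fees. Öz et al. (2026) prove a tight factor of 2 for builders who choose locations. Gaitonde and Tardos (2020) show that patient players improve a factor of 2 to $e/(e-1)$ in a queuing game. These games differ from ours, and their constants are not directly comparable. Our benchmark has no latency and knows the future, so our bound covers the costs of delay and selfishness together.

The paper also relates to timing games. In Mazorra, Schlegel and Mamageishvili (2026), players race for an opportunity whose arrival they observe late, and the number of attempts is about value divided by cost. Our miners observe the arrival at once and their rivals late, and the number of attempts is logarithmic in that ratio.

Section 2 sets up the model and Section 3 solves it. Section 4 treats large markets and the base fee, and Section 5 concludes. The Appendix contains the remaining proofs.

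## 2 Framework

### 2.1 The Model

Time is continuous, and its unit is the mean network latency.

**Definition 2.1.**

- **Blocks** are the points $(s,d,u)$ of a Poisson process with intensity $\lambda\,ds\,G(dd)\,du$. The block is mined at time $s\ge0$ and revealed at time $s+d$. In between it is *hidden*. The seed $u\in[0,1]$ carries the miner's identity and randomization. A block has $k$ slots.
- **Transaction** $j$ arrives at time $a_j\ge 0$, occupies one slot, and pays $v_j>0$ to the earliest mined block that contains it. Its *exit time* $\ell_j$ is the first time a block containing it is revealed.
- **The mempool** is $M_t=\{j:a_j\le t<\ell_j\}$. Thus transactions never expire.
- **The reserve value** $r\ge0$ is what a miner earns from a slot not given to a transaction. It can represent a cost of inclusion or an inexhaustible supply of minimum-price orders. LQC have $r=0$.

**Assumption 2.1 (Network latency).** The delay $D\sim G$ has mean 1 and lies in $[\delta,\Delta]$, where $0<\delta\le\Delta<\infty$. A block is revealed to all miners simultaneously. *Constant latency*, the case of LQC, means $D=\delta=\Delta=1$.

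**Assumption 2.2 (Arrivals).** All miners see a transaction when it arrives, and finitely many arrive in bounded time. Arrivals and prices may follow any rule that uses only the public history and exogenous randomness.

Let $\mathcal F_t$ be generated by the points revealed by time $t$ and by the exogenous randomness, which is independent of the blocks.

### 2.2 Strategy Space

A strategy profile gives the content $B(t,u)\subseteq M_t$ of a block mined at time $t$ with seed $u$. It is progressively measurable for $(\mathcal F_t)$, and $|B(t,u)|\le k$. Its marginal probabilities $p_j(t)=\int_0^1\mathbf 1[j\in B(t,u)]\,du$ form a vector in
$$P(M_t)=\Big\{p\in[0,1]^{M_t}:\sum_jp_j\le k\Big\}.$$
We set $p_j(t)=0$ when $j\notin M_t$. With $\mathrm E_D$ denoting the average over an independent delay, define
$$\hat p_j(t)=\mathrm E_D\,p_j(t-D),\qquad X_j(t)=\lambda\int_{-\infty}^tp_j,\qquad H_j(t)=\lambda\int_{-\infty}^t\hat p_j=\mathrm E_D\,X_j(t-D).$$
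The *exposure* of $j$ is
$$y_j(t)=X_j(t)-H_j(t)=\lambda\int_0^tp_j(s)\Pr[D>t-s]\,ds.$$
Since $\mathrm E D=1$,
$$0\le y_j\le\lambda,\qquad \sum_jy_j\le\lambda k,\qquad y_j'=\lambda(p_j-\hat p_j)\ \text{ a.e.}\tag{1}$$

### 2.3 Utility

Miners form a continuum, so each cares only about the block she is mining.

**Lemma 2.1 (Expected fee).** Under any profile, a miner who mines at time $t$ with marginals $p\in P(M_t)$ has expected revenue
$$rk+\sum_{j\in M_t}p_j\big(v_je^{-y_j(t)}-r\big).\tag{2}$$

*Proof.* Conditioning on a point at time $t$ does not change the law of the other points. Hidden and revealed points lie in disjoint regions, so the hidden points are independent of $\mathcal F_t$. The sets $B(s,u)$ with $s\le t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the number of hidden blocks containing $j$ is therefore Poisson with mean $y_j(t)$. No revealed block contains $j\in M_t$, so $j$ is unclaimed with probability $e^{-y_j(t)}$. ∎

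We call $v_je^{-y_j(t)}$ the *value* of $j$. We freely replace expected sums over blocks by integrals against their intensity. This is the Mecke formula (Last and Penrose 2017).

**Lemma 2.2 (Exits).** Let $N_j(t)=H_j(t\wedge\ell_j)-\mathbf 1[\ell_j\le t]$. For predictable weights $|\phi_j|\le1$, the process $N=\sum_j\int\phi_j\,dN_j$ is a martingale, and $\mathrm E\sup_{t\le T}|N(t)|\le2k\sqrt{\lambda T}$.

*Proof.* Indexed by their revelation times, the blocks form a Poisson process of rate at most $\lambda$. A point $(t-d,d,u)$ removes $j$ exactly when $t\le\ell_j$ and $j\in B(t-d,u)$. This condition is predictable, and it gives $j$ the exit rate $\lambda\hat p_j(t)\mathbf 1[t\le\ell_j]$. Hence $-N$ is a compensated Poisson integral with integrand bounded by $k$. So $\mathrm EN(T)^2\le k^2\lambda T$, and Doob's inequality finishes the proof. ∎

## 3 Model solution

**Definition 3.1 (Equilibrium).** A profile is an equilibrium if, almost surely and for almost every $t$, the vector $p(t)$ maximizes (2) over $P(M_t)$.

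The *base fee* $w(t)$ is the $k$-th largest number in the list made of the values of all $j\in M_t$ and $k$ copies of $r$. A vector $p\in P(M_t)$ maximizes (2) if and only if
$$p_j=1\text{ when }v_je^{-y_j}>w,\qquad p_j=0\text{ when }v_je^{-y_j}<w,\qquad\sum_jp_j=k\text{ when }w>r.\tag{3}$$

Let $\mathrm{EQ}(T)$ be the expected total of fees and reserve values earned in an equilibrium by the blocks mined in $[0,T]$. Let $\mathrm{OPT}(T)$ be the expected maximum that the same blocks could earn from the realized arrivals with full hindsight. Here each transaction is used at most once, and not before it arrives. Put
$$\kappa=\max_{0\le y\le\lambda}ye^{-y}=\begin{cases}\lambda e^{-\lambda}&\lambda\le1,\\ 1/e&\lambda\ge1.\end{cases}$$
The law $G$ is *lattice* if it is supported on $d\mathbb Z$ for some $d>0$.

**Theorem 3.1 (Main theorem).** Under Assumptions 2.1 and 2.2, the following hold for all $k$, $\lambda$ and $r$.

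1. An equilibrium exists. In every equilibrium, the marginals on $[0,t]$ are the same function of the mempool history $(M_s)_{s\le t}$, up to a null set of times.
2. Let $r>0$. There are deterministic schedules $q_m$ such that $p_j(t)=q_{m_j}(t-a_j)$ for $j\in M_t$, where $m_j=\ln(v_j/r)$, until the first time these numbers sum to more than $k$. With constant latency and $0<m<\lambda$,
$$q_m(t)=\mathbf 1[\,t\bmod1<m/\lambda\,].$$
In general, $q_m(t)\to m/\lambda$ as $t\to\infty$ for every $m\in(0,\lambda)$ if and only if $G$ is non-lattice.
3. If $r$ and all prices are at most $V$, then every equilibrium satisfies
$$\mathrm{OPT}(T)\le(1+\kappa)\,\mathrm{EQ}(T)+Vk\big(2\lambda\sqrt T+8\sqrt{\lambda T}+\lambda\Delta+\lambda+1\big).$$

As in LQC, the marginals do not determine the joint law of a block's content. Part 3 holds for every choice of that law.

The proof has three stages. Section 3.1 takes logarithms, which turns the equilibrium condition into a subgradient flow driven by past play. Section 3.2 solves the flow when capacity is slack. Section 3.3 uses the future minimum of the base fee as a dual price, and shows that the resulting constant is sharp.

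### 3.1 Finding the Marginal Probabilities

We use the following case of a theorem of Brézis (1973, Theorem 3.6). If $h:\mathbb R^n\to\mathbb R$ is convex and $f\in L^2([t_0,t_1];\mathbb R^n)$, then the inclusion $z'+\partial h(z)\ni f$ has an absolutely continuous solution from every initial point.

**Lemma 3.1 (Solution along a mempool history).** Fix finitely many triples $(a_j,\ell_j,v_j)$. There is a measurable $p$ on $[0,T]$ with $p(t)\in P(M_t)$ that satisfies (3) almost everywhere. It is unique up to a null set.

*Proof.* Cut $[0,T]$ into finitely many intervals of length at most $\delta$ on which the mempool is a fixed set $M$, and treat them in order. On each interval, $\hat p$ and the initial exposures are determined by the earlier intervals.

Let $\bar r=r$ if $r>0$. Otherwise take $0<\bar r<e^{-\lambda}\min_jv_j$. Put $z_j=\ln(v_j/\bar r)-y_j$. The vectors $z$ and $(v_je^{-y_j}-r)_{j\in M}$ have the same signs and the same ordering. The maximizers of a linear function on $P(M)$ depend only on these data.

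Let $h(z)=\max_{p\in P(M)}p\cdot z$, so that $\partial h(z)$ is the set of maximizers. By (1), condition (3) is equivalent to
$$z'+\lambda\,\partial h(z)\ni\lambda\hat p,\qquad p=\hat p-z'/\lambda.$$
Brézis's theorem gives a solution. Two solutions with the same initial point satisfy
$$\tfrac{d}{dt}|z-\tilde z|^2=-2\lambda\,(p-\tilde p)\cdot(z-\tilde z)\le0,$$
because $p$ is optimal for $z$ and $\tilde p$ for $\tilde z$. Hence $z=\tilde z$, and $p=\tilde p$ almost everywhere. ∎

*Proof of Theorem 3.1(1).* Uniqueness is Lemma 3.1 applied to the realized history.

For existence, suppose play has been defined up to time $n\delta$. Every block revealed by time $(n+1)\delta$ has then been mined, so the mempool history up to that time is defined. Lemma 3.1 extends $X$ to time $(n+1)\delta$. By uniqueness, $X(t)$ depends only on the history up to $t$. The dependence is measurable, since the same monotonicity estimate makes each solution continuous in its initial point and forcing term.

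Let $p(t)$ be the left derivative of $X/\lambda$ when it exists and lies in $P(M_t)$, and zero otherwise. Realize it by systematic sampling (Madow 1949; LQC, Lemma 3.1): place half-open intervals of lengths $p_j(t)$ end to end from 0, and select those that meet $u+\mathbb Z$. ∎

The solution has a simple form. On the margin, miners repeat the play of one latency ago, with a common shift.

**Lemma 3.2 (Echo formula).** Let $A$ and $S$ be the sets of pending transactions with value above $w(t)$ and equal to $w(t)$, respectively. For almost every $t$ and all $j\in S$,
$$p_j(t)=\hat p_j(t)-x(t),\qquad x(t)=\begin{cases}0&w(t)=r,\\ \big(|A|+\sum_{i\in S}\hat p_i(t)-k\big)/|S|&w(t)>r.\end{cases}$$

*Proof.* Between changes of the mempool, $w$ is Lipschitz. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Applying this to $w$ and $v_je^{-y_j}$, and using (1), gives $p_j=\hat p_j-w'/(\lambda w)$ on $S$. Almost everywhere on $\{w=r\}$ we have $w'=0$. On $\{w>r\}$ the shift is fixed by $\sum_jp_j=k$. ∎

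**Lemma 3.3 (The two-period strategy is a time average).** Let latency be constant and $r=0$. Suppose at least $k$ transactions arrive at time 0 and no others arrive before time 1. Then $\bar p=\int_0^1p(t)\,dt$ is the vector of equilibrium marginals in LQC, Theorem 3.2.

*Proof.* On $[0,1)$ nothing exits and $\hat p=0$. Thus $z_j=\ln v_j-y_j$ satisfies $z_j'=-\lambda p_j$. Whenever $z_i>z_j$ we have $p_i\ge p_j$, so $(z_i-z_j)_+$ is non-increasing.

Suppose $z_i(1)>z_j(1)$, and let $A=\{l:z_l(1)\ge z_i(1)\}$. Every member of $A$ lies strictly above every non-member throughout $[0,1]$. If $|A|\le k$, then $\bar p_i=1$. Otherwise $\bar p_j=0$.

Since $e^{z_j(1)}=v_je^{-\lambda\bar p_j}$, these are the optimality conditions for the strictly concave function $\sum_jv_j(1-e^{-\lambda p_j})$ on $\{p\in[0,1]^M:\sum_jp_j=k\}$. The LQC marginals satisfy the same conditions, which are those of their Lemma 3.2. ∎

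This concave description of a single-shot equilibrium is known. See Collet and Korman (2018) and Müller and Reiffers-Masson (2026).

**Example 1.** Take the mempool of LQC's Example 2, with $\lambda=1$, $k=3$ and $\ln v=(0,1,-\frac1{12},\frac5{12},0,0,-3)$. Lemma 3.2 gives the following marginals. The last row is the LQC strategy, which is played at no time in the window.

| time | tx 1, 5, 6 | tx 2 | tx 3 | tx 4 | tx 7 |
|---|---|---|---|---|---|
| $[0,1/4)$ | 1/3 | 1 | 0 | 1 | 0 |
| $[1/4,7/12)$ | 1/4 | 1 | 1/4 | 1 | 0 |
| $[7/12,1)$ | 2/5 | 1 | 2/5 | 2/5 | 0 |
| average | 1/3 | 1 | 1/4 | 3/4 | 0 |

### 3.2 Pulses

Let $r>0$. All schedules vanish at negative ages. At ages $t\ge 0$, put $q_m=0$ if $m\le0$ and $q_m=1$ if $m\ge\lambda$. For $0<m<\lambda$, let $\tau$ solve $\lambda\int_0^\tau\Pr[D>s]\,ds=m$, and define recursively
$$q_m(t)=1\quad(0\le t<\tau),\qquad q_m(t)=\mathrm E_D\,q_m(t-D)\quad(t\ge\tau).\tag{4}$$
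Then $0\le q_m\le1$. The *overflow time* is
$$\zeta=\inf\Big\{t:\sum_{j\in M_t}q_{m_j}(t-a_j)>k\Big\}.$$

*Proof of Theorem 3.1(2).* By (1) and (4), a transaction with $m>0$ that follows its schedule has exposure
$$\min\Big(m,\ \lambda\int_0^t\Pr[D>s]\,ds\Big)\tag{5}$$
at age $t$. So the schedules give probability 1 to every transaction with value above $r$, and 0 to every transaction with value below $r$. Before $\zeta$ they are feasible, and hence they maximize (2). By Lemma 3.1 they are the equilibrium marginals. For $D=1$, equation (4) gives the stated pulses.

For $0<m<\lambda$, equation (4) is the renewal equation $q_m=g+q_m*G$ with $g(t)=\Pr[D>t]\,\mathbf 1[0\le t<\tau]$. The key renewal theorem (Feller 1971, Section XI.1) states that the locally bounded solution tends to $\int g/\mathrm ED$ when $G$ is non-lattice and $g$ is directly Riemann integrable. Our $g$ is bounded, compactly supported and monotone on $[0,\infty)$, so the limit is $m/\lambda$.

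If instead $G$ is supported on $d\mathbb Z$, take $0<m<\lambda d$. Then $\tau=m/\lambda<d$, and $q_m$ vanishes outside $[0,\tau)+d\mathbb Z$. It cannot converge to $m/\lambda$. ∎

**Lemma 3.4 (Number of copies).** A transaction with $m>0$ that follows its schedule until it exits appears in at most $1+\min(m,\lambda)$ blocks on average. Equality holds if latency is constant or $m\le\lambda\delta$.

*Proof.* Lemma 2.2 gives $\mathrm EH_j(\ell_j)=\Pr[\ell_j<\infty]$. If $\ell_j=\infty$, then $y_j$ does not tend to zero, so $X_j$ and $H_j$ diverge. Hence $\ell_j<\infty$ almost surely, and the mean number of copies is $\mathrm EX_j(\ell_j)=1+\mathrm Ey_j(\ell_j)$. Now apply (5), noting that the age at exit is at least $\delta$. ∎

**Example 2.** Let latency be constant, $\lambda=10$ and $v=er$. While capacity is slack, the transaction is in every block mined at ages $[0,0.1)$, $[1,1.1)$, and so on until it exits. It is in no other block. On average it uses two slots.

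### 3.3 Bounding the Loss

When capacity binds, the base fee is random and depends on which transactions have exited. We therefore argue path by path.

*Proof of Theorem 3.1(3).* Define
$$\pi(t)=\inf_{\max(t,0)\le s\le T}w(s),\qquad\tilde\pi(t)=\pi(t-\Delta).$$
Both functions are non-decreasing, and $r\le\tilde\pi\le\pi\le w\le V$ on $[0,T]$. They depend on the future, but every non-decreasing $f:[0,T]\to[0,V]$ satisfies
$$\Big|\int_0^Tf\,dN\Big|\le2V\sup_{t\le T}|N(t)|\tag{6}$$
for any path $N$ of finite variation. Indeed, each level set $\{f>\theta\}$ is an interval ending at $T$.

Let $L=\{j:\ell_j\le T\}$ and fix $\gamma>0$. Sums over $j$ run over the transactions that arrive by time $T$.

*Step 1: value at exit.* Almost surely, every $j\in L$ satisfies
$$\tilde\pi(\ell_j)\le v_je^{-y_j(\ell_j)}.\tag{7}$$
If $y_j(\ell_j)>0$, let $s$ be the essential supremum of the times at which $p_j>0$. Then $\ell_j-\Delta<s\le\ell_j$. By (3), $v_je^{-y_j}\ge w\ge\tilde\pi(\ell_j)$ at times arbitrarily close to $s$. Since $y_j$ is continuous and does not increase after $s$, (7) follows.

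If $y_j(\ell_j)=0$, let $s\ge\ell_j-\Delta$ be the mining time of the block that removed $j$. Almost surely (3) holds at $s$ and $p_j(s)>0$. So $v_j\ge w(s)\ge\tilde\pi(\ell_j)$.

*Step 2: duality.* A slot at time $t$ earns either $r\le\pi(t)$ or, for some $j$ with $a_j\le t$,
$$v_j\le\pi(t)+\gamma+(v_j-\gamma-\pi(a_j))_+.$$
Sum this over all slots. The compensated block count has expected maximal modulus at most $2\sqrt{\lambda T}$, and $\int_0^T(\pi-\tilde\pi)\le\Delta V$. With (6), we obtain
$$\mathrm{OPT}(T)\le\mathrm E\Big[\lambda k\int_0^T\tilde\pi+\sum_j(v_j-\gamma-\pi(a_j))_+\Big]+\gamma\lambda kT+\lambda k\Delta V+4Vk\sqrt{\lambda T}.\tag{8}$$

*Step 3: the cost of capacity.* Let $U=r\lambda\int_0^T(k-\sum_jp_j)$. Where $\sum_jp_j<k$, we have $\tilde\pi\le w=r$. Therefore
$$\lambda k\int_0^T\tilde\pi\le U+\sum_j\int_0^{T\wedge\ell_j}\tilde\pi\,(dH_j+dy_j).$$
The $dH_j$ terms sum to $\sum_{j\in L}\tilde\pi(\ell_j)+\int\tilde\pi\,dN$, where $N=\sum_jN_j$.

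Since $y_j\ge0$ and $\tilde\pi$ is non-negative and non-decreasing, $\int_0^t\tilde\pi\,dy_j\le\tilde\pi(t)y_j(t)$. For $j\in L$, inequality (7) bounds this by $v_jy_j(\ell_j)e^{-y_j(\ell_j)}\le\kappa v_j$. For $j\notin L$, these terms sum to at most $V\lambda k$ by (1). Using (6) and Lemma 2.2,
$$\mathrm E\Big[\lambda k\int_0^T\tilde\pi\Big]\le\mathrm E\Big[U+\sum_{j\in L}\big(\tilde\pi(\ell_j)+\kappa v_j\big)\Big]+V\lambda k+4Vk\sqrt{\lambda T}.\tag{9}$$

*Step 4: the surplus of transactions.* For $0<\theta<V$, let $C_\theta$ consist of those $j$ with $\pi(a_j)<\theta<v_j-\gamma$ for which either $j\notin L$ or $\pi(\ell_j)\ge\theta$. Writing each positive part as an integral over $\theta$ gives
$$\sum_j(v_j-\gamma-\pi(a_j))_+\le\sum_{j\in L}(v_j-\pi(\ell_j))_++\int_0^V|C_\theta|\,d\theta.$$
Suppose $C_\theta$ is non-empty. At or after the last arrival of one of its members, there is a time $s\le T$ with $w(s)<\theta$. No member has exited by then, since that would give $\pi(\ell_j)<\theta$. So $C_\theta\subseteq M_s$.

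Fewer than $k$ transactions in $M_s$ have value above $w(s)$. Any other $j\in M_s$ with $v_j>\theta+\gamma$ has $y_j(s)\ge1-e^{-y_j(s)}>\gamma/V$. By (1),
$$w(s)<\theta\implies\big|\{j\in M_s:v_j>\theta+\gamma\}\big|\le k+\lambda kV/\gamma.\tag{10}$$
Also $(v_j-\pi(\ell_j))_+\le v_j-\tilde\pi(\ell_j)$ by (7). Hence
$$\sum_j(v_j-\gamma-\pi(a_j))_+\le\sum_{j\in L}\big(v_j-\tilde\pi(\ell_j)\big)+Vk+\lambda kV^2/\gamma.\tag{11}$$

Insert (9) and (11) into (8). The terms $\tilde\pi(\ell_j)$ cancel. Since $\mathrm{EQ}(T)\ge\mathrm E[U+\sum_{j\in L}v_j]$, the choice $\gamma=V/\sqrt T$ gives the claim. ∎

**Theorem 3.2 (Sharpness).** In each case below there is an instance with $r=1$ and a single price $v\le e$ for which the stated bound holds in every equilibrium.

- (a) For constant latency, any $\lambda\le1$ and any $k$, we have $\mathrm{OPT}(T)/\mathrm{EQ}(T)\to1+\lambda e^{-\lambda}$ as $T\to\infty$.
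- (b) For any $G$, any $\varepsilon>0$ and $k=1$, we have $\mathrm{OPT}(T)\ge(1+1/e-\varepsilon)\,\mathrm{EQ}(T)$, provided $T$ is large and $\lambda$ is large given $T$.
- (c) If $G$ has a Lipschitz density on $\mathbb R$, the bound in (b) also holds with Poisson arrivals, for $k$ large given $\lambda$.

The arrivals in (a) and (b) react to the public history. In all cases $\mathrm{EQ}(T)\ge\lambda kT$, so the additive term of Theorem 3.1(3) is negligible for large $T$.

*Proof.* Write $v=e^m$ with $0<m\le1$. Let $n$ be the expected number of transactions executed by time $T$, and $c$ the expected number of wasted copies. Then $n+c\le\lambda kT$, and
$$\mathrm{EQ}=\lambda kT+(v-1)n-c\le v(\lambda kT-c).$$
Replacing wasted copies by the reserve shows that $\mathrm{OPT}\ge\mathrm{EQ}+c$. To approach the ratio $1+me^{-m}$, it therefore suffices to make $c/(\lambda kT)$ approach $m/(1+m)$.

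Lemma 2.2 gives $n+c=\mathrm E|L|+\mathrm E\sum_jy_j(T\wedge\ell_j)$. An executed transaction that has not exited lies in a hidden block, so $0\le n-\mathrm E|L|\le\lambda k$. Thus
$$c\ge\mathrm E\sum_{j\in L}y_j(\ell_j)-\lambda k.\tag{12}$$
Suppose that blocks are always full and that $y_j(\ell_j)\ge\mu\ge0$ for all $j\in L$. Then $n=\lambda kT-c$, and (12) yields
$$\frac c{\lambda kT}\ge\frac\mu{1+\mu}-\frac1T.\tag{13}$$

For (a), start with $k$ transactions of price $e^\lambda$, and replace each one when it exits. All of them follow the schedule $q_\lambda=1$ and exit with exposure $\lambda$. Apply (13) with $\mu=m=\lambda$. Theorem 3.1(3) supplies the matching upper bound. Parts (b) and (c) are proved in Appendix B. ∎

## 4 Discussions

### 4.1 Applications and Extensions

The schedules of Section 3.2 are easy to implement, because a miner needs only a transaction's price and age. They apply only before overflow. With smooth delays and large parameters, overflow is unlikely whenever the demand counted by Lemma 3.4 is below capacity.

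**Theorem 4.1 (Large markets).** Let $r>0$, and let $G$ have a Lipschitz density on $\mathbb R$. Let transactions arrive as an exogenous Poisson process of rate $\alpha\lambda k$, with i.i.d. prices from a fixed law on $(r,V]$. Suppose that
$$\alpha\,\mathrm E[1+\ln(v/r)]<1.$$
Then for each fixed $T$, $\Pr[\zeta>T]\to1$ as $\lambda\to\infty$ and $k/\ln\lambda\to\infty$.

The proof is in Appendix A. The condition does not involve $\lambda$. In this regime, the space lost to copies depends on the dispersion of prices and not on the latency.

### 4.2 Base Fee

LQC read a base fee from the current mempool. Its counterpart here is $w(t)$: a price below $w(t)$ is ignored at time $t$, and by (1) a price above $e^\lambda w(t)$ is packaged with certainty. A patient trader also wants to know which prices are served in the long run.

Let transactions arrive as an exogenous Poisson process of rate $\alpha\lambda k$, with i.i.d. prices in $(0,V]$. Define
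$$\rho(\theta)=\alpha\,\mathrm E\Big[\big(1+\min\{\lambda,\ln(v/\theta)\}\big)\mathbf 1[v\ge\theta]\Big],\qquad v^*=\inf\{\theta>r:\rho(\theta)<1\}.$$

**Theorem 4.2 (A sufficient price).** For these arrivals, all $k,\lambda,G,r$ and every equilibrium, the number of transactions in $M_T$ with price above $v^*$ is $o(T)$ in probability.

*Proof.* The function $\rho$ is non-increasing, and $\Pr[v^*<v<\theta]\to0$ as $\theta\downarrow v^*$. So it suffices to treat $J=\{j:v_j\ge\theta\}$ for a fixed $\theta>v^*$ that is not an atom of the price law.

Let $s_0=\sup\{t\le T:w(t)<\theta\}$, and choose $s\in(s_0-1,s_0]$ with $w(s)<\theta$. If there is no such time, put $s=s_0=0$. By (10), $|M_s\cap J|$ is at most $k+\lambda kV/\gamma$ plus the number of arrivals with price in $[\theta,\theta+\gamma]$. Since $\gamma$ is arbitrary, $|M_s\cap J|=o(T)$.

After $s_0$, blocks are full and contain only members of $J$. Moreover, $y_j$ can increase only while $y_j\le\ln(v_j/\theta)$. Write $X_j=H_j+y_j$ and apply Lemma 2.2 with weights $\mathbf 1[j\in J]$. This gives
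$$\lambda k(T-s_0)\le\sum_{j\in J:\ a_j\le T,\ \ell_j>s}\big(1+\min\{\lambda,\ln(v_j/\theta)\}\big)+o(T)=\rho(\theta)\lambda k(T-s)+o(T).$$
The last step uses the law of large numbers, which holds uniformly in $s\le T$. Since $\rho(\theta)<1$, we get $T-s=o(T)$. Every member of $M_T\cap J$ is in $M_s\cap J$ or arrived after $s$, so there are $o(T)$ of them. ∎

We do not prove the converse, that prices below $v^*$ go unserved.

## 5 Conclusion

We have solved the packaging game of LQC in continuous time, for small miners who share a delayed view of the chain. Knowing the ages of transactions changes their behavior. With constant latency, a positive reserve and slack capacity, it replaces randomization by pulses. At any load, patient transactions with bounded prices yield at least $e/(e+1)\approx73\%$ of the hindsight optimum in the long run.

Several questions remain. We have not determined the exact worst case for constant latency at a fixed $\lambda>1$, and our lower bounds use a positive reserve. We do not know whether the base fee converges in a large congested market. Finally, if a block reaches different miners at different times, Lemma 2.1 no longer applies and a new argument is needed.

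## References

- Brézis, H. 1973. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.
- Chen, C., X. Chen and Z. Fang. 2022. TIPS: Transaction inclusion protocol with signaling in DAG-based blockchain. arXiv:2207.04841.
- Collet, S. and A. Korman. 2018. Intense competition can drive selfish explorers to optimize coverage. *SPAA*.
- Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
- Gaitonde, J. and É. Tardos. 2020. Virtues of patience in strategic queuing systems. arXiv:2011.10205.
- Garimidi, P., L. Heimbach and T. Roughgarden. 2025. Transaction fee mechanism design for leaderless blockchain protocols. arXiv:2505.17885.
- Last, G. and M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.
- Lewenberg, Y., Y. Sompolinsky and A. Zohar. 2015. Inclusive block chain protocols. *Financial Cryptography and Data Security*, 528–547.
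- Lu, Y., Q. Qi and X. Chen. 2023. A framework of transaction packaging in high-throughput blockchains. arXiv:2301.10944.
- Madow, W. G. 1949. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20, 333–354.
- Mazorra, B., C. Schlegel and A. Mamageishvili. 2026. Timing games: Probabilistic backrunning and spam. arXiv:2602.22032.
- Milionis, J. and K. Babel. 2026. Bayesian analysis of inclusion transaction fee mechanisms with multiple concurrent proposers. arXiv:2610.26570.
- Müller, S. and A. Reiffers-Masson. 2026. Game-theoretic analysis of transaction selection in DAG-based distributed ledgers. arXiv:2605.07387.
- Öz, B., F. Wu, L. Correia, S. Yang, B. Mazorra and S. Leonardos. 2026. The price of decentralization in block building. arXiv:2606.01874.
- Perešíni, M., F. M. Benčić, M. Hrubý, K. Malinka and I. Homoliak. 2023. Incentive attacks on DAG-based blockchains with random transaction selection. arXiv:2305.16757.
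- Saraf, A., I. Kaklamanis, S. Wadhwa and F. Elsheimy. 2026. Price of censorship: Censorship resistance and throughput under rational concurrent proposers. arXiv:2607.16995.

## A Proof of Theorem 4.1

Since $T$ is arbitrary, it suffices to show that $\Pr[\zeta<T]\to0$. For large $\lambda$, every $m_j$ is below $\lambda\delta$, so the first pulse of $j$ has length $m_j/\lambda$.

Let $\psi$ be the density of $\sum_{n\ge1}G^{*n}$. On $(-\infty,T]$ it is a finite sum of bounded Lipschitz functions. Equation (4) gives
$$q_{m_j}(t-a_j)=\mathbf 1[0\le t-a_j<m_j/\lambda]+\Lambda_j'(t)/\lambda,\qquad\Lambda_j'(t)=\lambda\int_0^{m_j/\lambda}\psi(t-a_j-s)\,ds,$$
where $\Lambda_j(0)=0$. Up to time $\zeta\wedge\ell_j$ we have $H_j=\Lambda_j$.

Put $f_j=\Lambda_j'e^{-\Lambda_j}$ and $Z_j(t)=e^{\Lambda_j(t)}\mathbf 1[\ell_j>t]$. On $[0,T]$, the functions $\Lambda_j$ and $f_j$ and the Lipschitz constant of $f_j$ are bounded independently of $j$, $\lambda$ and $k$. Fix $\eta>0$.

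*First pulses.* Let $F(t)$ count the transactions in their first pulse at time $t$. The number of first pulses that meet a given interval of length $\eta/\lambda$ is Poisson with mean at most $\alpha k(\mathrm Em+\eta)$. Apply a Chernoff bound and a union bound over $O(\lambda)$ such intervals. Since $k/\ln\lambda\to\infty$, with probability tending to one,
$$\sup_{t\le T}F(t)\le\alpha k(\mathrm Em+2\eta).\tag{14}$$

*Echoes.* Let $\Phi(t,s)=\sum_jf_j(t)Z_j(s\wedge\zeta)$, and first fix $t$. Each $f_j$ is a translate by $a_j$ of a function that depends only on $m_j$ and has integral at most 1. So $\Phi(t,0)$ has mean at most $\alpha\lambda k$ and variance $O(\lambda k)$.

Up to time $\zeta$ we have $dZ_j=e^{\Lambda_j}dN_j$. Conditionally on the arrivals, Lemma 2.2 therefore gives
$$\mathrm E\sup_{s\le T}|\Phi(t,s)-\Phi(t,0)|=O(k\sqrt\lambda)=o(\lambda k).$$
The Lipschitz constant of $\Phi(\cdot,s)$ is at most a constant times the number of arrivals, which is $O(\lambda k)$ with probability tending to one. A finite grid of times $t$, independent of $\lambda$ and $k$, now shows that with probability tending to one,
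$$\sup_{s,t\le T}\Phi(t,s)\le(\alpha+\eta)\lambda k.\tag{15}$$

Choose $\eta$ with $\alpha(\mathrm Em+2\eta)+\alpha+\eta<1$. Suppose that (14) and (15) hold and that $\zeta<T$. For $t\in[\zeta,T]$,
$$\sum_{j\in M_t}q_{m_j}(t-a_j)\le F(t)+\frac1\lambda\sum_{j:\ \ell_j>\zeta}\Lambda_j'(t).$$
The last sum is continuous in $t$ and equals $\Phi(\zeta,\zeta)$ at $t=\zeta$. So the left side is below $k$ at $\zeta$ and for a short time afterwards. This contradicts the definition of $\zeta$. ∎

## B Proof of Theorem 3.2(b) and (c)

All transactions have price $e$, so $m=1$. Fix $0<\eta<1/2$.

**Part (b).** We release batches of rapidly decreasing size, so that a new batch hardly disturbs the earlier ones.

Call $z_j=1-y_j$ the *deficit* of $j$. It starts at 1 and stays non-negative, because $p_j=0$ whenever $z_j<0$. Let $Z(t)$ be the largest deficit in $M_t$, with $Z=0$ for an empty mempool.

Phase $n$ is the interval $[n\delta/2,(n+1)\delta/2)$. Put $K=\lfloor2T/\delta\rfloor+1$, choose an integer $b\ge2^K/\eta$, and set $L_n=b^{K-n}$ for $0\le n\le K$. Assume $\lambda\ge2L_0/\delta$. Whenever $Z$ reaches zero in a phase $n<K$, release a batch of $L_n$ transactions.

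By Lemma 3.1, this rule uses only the mempool history. Releases are at least $1/\lambda$ apart. The rule keeps $Z>0$, so blocks are always full. By symmetry and uniqueness, the members of a batch have equal marginals until age $\delta$.

Between releases, $Z$ does not increase. Indeed, at almost every time the transactions in the set $S$ attaining $Z$ share the derivative $Z'$ and have total probability 1. Thus $|S|Z'=\lambda(\sum_{j\in S}\hat p_j-1)\le0$. Exits can only lower $Z$.

Let $\omega_n$ be the largest increment of any $X_j$ over a window of length at most $L_n/\lambda$ that ends by time $n\delta/2$. Then $\omega_0=0$.

*Claim.* From a release in phase $i$ until the next release, every pending transaction of age at least $\delta$ has deficit at most $\omega_i$.

At the release time $t_0$, the older transactions have deficit zero. For $t\le t_0+L_i/\lambda$, their deficits are at most $H_j(t)-H_j(t_0)$. This is at most $\omega_i$, because each window $[t_0-D,t-D]$ ends by time $i\delta/2$. While the deficit of the new batch exceeds $\omega_i$, that batch takes the whole block, and its deficit falls at rate $\lambda/L_i$. So $Z$ falls to at most $\omega_i$ within time $L_i/\lambda<\delta$, and it stays there until the next release. This proves the claim.

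Now take a window of length at most $L_{n+1}/\lambda$ that ends by time $(n+1)\delta/2$, and a transaction $j$ released in a phase $i\le n$. While $j$ is younger than $\delta$ we have $p_j\le1/L_i$, so this part of the window adds at most $1/b$ to $X_j$. On the remaining part $[s,t]$, cut off at $\ell_j$, the claim gives
$$X_j(t)-X_j(s)=H_j(t)-H_j(s)+z_j(s)-z_j(t)\le\omega_n+\max_{i\le n}\omega_i.$$
Hence $\omega_{n+1}\le2\max_{i\le n}\omega_i+1/b$. By induction, $\omega_n\le(2^n-1)/b\le\eta$.

Every exit occurs at age at least $\delta$, so $y_j(\ell_j)\ge1-\eta$ for all $j\in L$. Apply (13) with $\mu=1-\eta$, taking $\eta$ small and $T$ large.

**Part (c).** Use Poisson arrivals with $\alpha=1/2-\eta$. By Theorem 4.1, $\Pr[\zeta>T]\to1$. On this event, (5) shows that every transaction has exposure 1 from age $\delta$ until it exits. By (1), at most $\lambda k$ transactions of age at least $\delta$ are pending at time $T$. So $\sum_{j\in L}y_j(\ell_j)$ is at least the number of arrivals in $[0,T-\delta]$ minus $\lambda k$. Then (12) gives
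$$\frac c{\lambda kT}\ge\frac12-\eta-\frac3T-o(1).$$
Taking $\eta$ small and $T$ large completes the proof. ∎
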